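# ROOT-EXPONENTIAL CONVERGENCE OF ALTERNATED INERTIAL SINGLE PROJECTION ALGORITHMS FOR BANG-BANG VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the alternated inertial subgradient extragradient, projection and contraction, and Tseng methods can converge when no upper bound is imposed on the inertia. The problems considered are variational inequalities on boxes in $L^2$ with a nondegenerate bang-bang solution and a monotone operator that is Lipschitz continuous from $L^1$ to $L^\infty$. On this class, bounded inertia cannot improve the error order $n^{-1/2}$. We show that suitable geometrically growing inertial parameters, used only at the odd square indices, give the error $O(e^{-c\sqrt n})$. This requires a bounded initial function, no over-relaxation, and step sizes in a compact subinterval of $(0,1/L)$, where $L$ is the Lipschitz constant in $L^2$. The order is optimal in the worst case. For step sizes in any given compact subinterval of $(0,\infty)$, we construct an affine monotone problem on which every choice of inertia leaves an error of at least $e^{-Q\sqrt n}$, provided that the extrapolated points stay in a prescribed ball. For large $n$, this proviso can be dropped for convergent runs if three sides of the box have length zero. On the same problem, the alternated inertial extragradient method with two projections can converge linearly.

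**Key Words and Phrases:** Variational inequality, alternated inertia, subgradient extragradient method, projection and contraction method, bang-bang control, lower bound.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 49J30, 65K15.

## 1. Introduction

The purpose of this paper is to determine how much alternated inertia can accelerate single projection methods on problems with bang-bang solutions. Given a nonempty closed convex set $C$ in a real Hilbert space $\mathcal H$ and an operator $A:\mathcal H\to\mathcal H$, we consider the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{VIP}$$

Korpelevich's extragradient method [9] projects onto $C$ twice per iteration. The subgradient extragradient method [2], the projection and contraction method [6] and Tseng's method [17] replace the second projection by an explicit correction. Alternated inertia, which extrapolates at every other iteration, is due to Mu and Peng [11]. It was combined with these methods by Shehu and Iyiola [15], Ogbuisi, Shehu and Yao [13], and Tan, Petruşel, Qin and Yao [16]. Their schemes can be written together as follows.

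---

**Algorithm 1.1** The alternated inertial single projection methods of [13, 15, 16]

**Initialization:** Take $\theta,\beta,\gamma>0$, step sizes $\lambda_n>0$, inertial parameters $\alpha_n$, and $x_0,x_1\in\mathcal H$.

**Step 1.** Put $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ for odd $n$.

**Step 2.** Put $y_n=P_C(w_n-\lambda_nAw_n)$, $v_n=w_n-\lambda_nAw_n-y_n$ and $d_n=v_n+\lambda_nAy_n$.

**Step 3.** Put $x_{n+1}=(1-\theta)w_n+\theta z_n$, using one of the following rules throughout:

- (SE) $z_n=P_{T_n}(w_n-\beta\lambda_nAy_n)$, where $T_n=\{x:\langle v_n,x-y_n\rangle\le0\}$;
- (PC) $z_n=w_n-\gamma\eta_nd_n$, where $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, and $\eta_n=0$ if $d_n=0$;
- (TS) $z_n=w_n-d_n$.

---

Algorithm 3.1 of [16] is (SE), and Algorithm 3.2 there is (SE) with $(\beta\lambda_n,1/\beta)$ in place of $(\lambda_n,\beta)$. Algorithm 3.3 there is (PC) with $\beta\lambda_n$ in place of $\lambda_n$.

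Three features of [16] lead to our question. First, its conditions admit $\alpha_n\ge1$, and its experiments improve as $\alpha_n$ increases. Second, its linear convergence theorems assume strong pseudo-monotonicity. Third, its applications are bang-bang control problems, for which that assumption fails. It is therefore natural to ask:

*If the upper bound on $\alpha_n$ is removed, what is the best rate that these algorithms can reach on bang-bang problems? Can it be linear?*

Let us recall what is known about such problems. Preininger and Vuong [14] obtained a sharp sublinear rate for the gradient projection method, which is $O(n^{-1/2})$ in $L^2$ when the switching function has simple zeros. Vuong and Shehu [19] applied a strongly convergent extragradient-type method. For minimization, conditional gradient methods converge linearly under a growth condition [5, 10], and linear rates also hold after a discretization with strongly convex constraints [18]. Those arguments use an objective function; see [7] for conditional gradient methods without one. To our knowledge, no superpolynomial rate has been established for Algorithm 1.1 on bang-bang problems, nor any lower bound valid for all inertial sequences.

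On the other hand, occasional long steps are known to accelerate unconstrained methods [1, 20]. The work closest to ours is that of Davis, Drusvyatskiy and Jiang [3]. For smooth functions with fourth-order growth, they separate long Polyak steps by many short gradient steps and locally reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. We borrow this pattern. Their analysis uses a smooth manifold attached to the objective function, whereas ours uses pointwise estimates near the switching set.

We show that the answer is $\exp(-\Theta(\sqrt n))$. The upper bound holds for short step sizes without over-relaxation (Theorem 3.1). The lower bound holds on an affine monotone problem, for step sizes in a compact interval and arbitrary inertia that keeps the points $w_n$ in a prescribed ball. A degenerate box removes the last restriction (Theorem 4.1).

Section 2 fixes the notation. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 treats control problems and games, and Section 6 concludes.

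## 2. Preliminaries

Let $(\Omega,\nu)$ be a finite measure space and $\mathcal H=L^2(\Omega,\nu)$, with norm $\|\cdot\|$. The norms of $L^1$ and $L^\infty$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Inequalities between functions are understood almost everywhere, and $s_+=\max\{s,0\}$. For a closed convex set $T$, $x\in\mathcal H$ and $u\in T$, we have

$$\langle x-P_Tx,u-P_Tx\rangle\le0,\qquad \|P_Tx-u\|^2\le\|x-u\|^2-\|x-P_Tx\|^2. \tag{2.1}$$

Projection onto a box is pointwise truncation.

**Definition 2.1.** A sequence $\{x_n\}$ converges *root-exponentially* to $x^*$ if $\|x_n-x^*\|=O(e^{-c\sqrt n})$ for some $c>0$.

We call Steps 2 and 3 a *basic step*. When they are applied to $w$ with step size $\lambda$, we drop the indices, denote the result by $w^+$, and put $r=w-y$. Thus
$$v=r-\lambda Aw,\qquad d=r-\lambda(Aw-Ay).$$
We also put $\tau=\langle r-\beta d,v\rangle/\|v\|^2$, with $\tau=0$ if $v=0$.

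**Lemma 2.1.** *Every basic step has the form*

$$w^+=w-mv-b\lambda Ay, \tag{2.2}$$

*where $m=b=\theta\gamma\eta$ for (PC), $m=b=\theta$ for (TS), and $m=\theta(\beta+\tau)_+$, $b=\theta\beta$ for (SE). In the last case, if $v\ne0$ and $\tau\ge-\beta$, then*

$$z=w-\beta d-\tau v=y+\Pi(r-\beta d), \tag{2.3}$$

*where $\Pi$ is the orthogonal projection onto $v^\perp$.*

*Proof.* For (PC) and (TS), use $d=v+\lambda Ay$. For (SE), insert $w-\beta\lambda Ay-y=\beta v+(r-\beta d)$ into the formula for the projection onto a half-space. □

As observed in [8], alternated inertia is a form of alternated relaxation:

$$w_{n+1}=w_n+t_n(x_{n+1}-w_n),\qquad t_n=\begin{cases}1+\alpha_{n+1},&n\text{ even},\\1,&n\text{ odd}.\end{cases} \tag{2.4}$$

## 3. Main results

In this section we construct inertial parameters that give root-exponential convergence. We impose the following conditions on the problem.

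(C1) $C=\{x:p^-\le x\le p^+\}$, where $p^\pm\in L^\infty$ and $p^-\le p^+$.

(C2) $A$ maps $\mathcal H$ into $L^\infty$, and $\|Ax-Ay\|_\infty\le K\|x-y\|_1$ for some $K>0$ and all $x,y\in\mathcal H$. We denote by $L$ a Lipschitz constant of $A$ in $\mathcal H$.

(C3) (VIP) has a solution $x^*$ whose switching function $\sigma=Ax^*$ satisfies $\nu\{|\sigma|\le\varepsilon\}\le M\varepsilon$ for some $M>0$ and all $\varepsilon>0$.

(C4) There is $\delta>0$ such that $\langle Ax,x-x^*\rangle\ge\delta\|x-x^*\|_1^2$ for all $x\in C$.

Condition (C3) is the usual nondegeneracy assumption of bang-bang control; see, e.g., [4]. It gives $\sigma\neq0$ almost everywhere. Moreover, $x^*=p^-$ where $\sigma>0$, and $x^*=p^+$ where $\sigma<0$.

Algorithm 1.1 commutes with translations, pointwise changes of sign, and rescalings of $x$ and $\nu$ by constants. These operations preserve $L$. In the lemmas and proofs of this section we may therefore assume that

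$$\nu(\Omega)=1,\qquad x^*=0,\qquad\sigma>0,\qquad C=\{0\le x\le p^+\},\qquad p^+\le1.$$

In particular, $\|x\|^2\le\|x\|_1$ on $C$.

**Remark 3.1.** For monotone $A$, Condition (C4) follows from (C3) by a standard argument. For $x\in C$ and $\varepsilon=\|x\|_1/(2M)$,
$$\langle Ax,x\rangle\ge\langle\sigma,x\rangle\ge\varepsilon(\|x\|_1-M\varepsilon)=\|x\|_1^2/(4M).$$

### 3.1. The algorithm

We use the following parameters.

(C5) $0<\lambda_-\le\lambda_n\le\lambda_+$, $\kappa:=\lambda_+L<1$, and $\theta\in(0,1]$. For (SE), $\beta<2/(1+\kappa)$ and $\theta\beta\le1$. For (PC), $\theta\gamma\le1-\kappa$.

The bounds on $\theta$, $\theta\beta$ and $\theta\gamma$ are what we mean by the absence of over-relaxation. The step sizes may be prescribed or computed from earlier iterates. Put $\rho_0=\theta\beta$ for (SE), $\rho_0=\theta\gamma/2$ for (PC), and $\rho_0=\theta$ for (TS).

---

**Algorithm 3.1** Growing inertia at the odd squares

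Take $\omega>1$ and an integer $k_0\ge1$. Run Algorithm 1.1 with

$$\alpha_n=\begin{cases}\rho_0^{-1}\omega^{k-k_0},&n=(2k+1)^2,\ k\ge k_0,\\0,&\text{otherwise}.\end{cases}$$

---

**Remark 3.2.** Condition (C5) admits the classical subgradient extragradient step $\theta=\beta=1$. If $\kappa\le0.3$, it also admits the values of $\theta,\beta,\gamma$ used for the three algorithms of [16] in Table 1 of that paper. In the notation of [16], the adaptive rule (S2) gives
$$\min\{\lambda_1,\mu/L\}\le\lambda_n\le\Big(\lambda_1+\sum_k\zeta_k\Big)\prod_k\xi_k.$$
It is therefore covered here when the right-hand side is small enough. It is always covered by Section 4.

### 3.2. Estimates for one basic step

In the lemmas of this section, all constants, including those in $O(\cdot)$, depend only on the data in (C1)–(C5). The first lemma is the usual Fejér inequality; compare [16, Lemmas 3.2 and 3.6].

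**Lemma 3.1.** *There is $c>0$ such that $\|w^+\|^2\le\|w\|^2-c\|r\|^2$ for all $w\in\mathcal H$. Moreover, $\delta\lambda_-\|y\|^4\le2\|r\|$. For (PC) and (TS), one has $w^+=w-\rho d$ with $\rho\in[\rho_0,1]$.*

*Proof.* Since $\|d-r\|\le\kappa\|r\|$, we have $(1-\kappa)\|r\|\le\|d\|\le(1+\kappa)\|r\|$ and

$$2\langle d,r\rangle\ge\|d\|^2+(1-\kappa^2)\|r\|^2\ge\frac{2}{1+\kappa}\|d\|^2. \tag{3.1}$$

Hence $1/(1+\kappa)\le\eta\le1/(1-\kappa)$ when $d\ne0$, which proves the last assertion.

By (2.1), $\langle v,y\rangle\ge0$. Thus (C4) gives
$$\langle d,y\rangle\ge\lambda\langle Ay,y\rangle\ge\delta\lambda_-\|y\|^4.$$
Since $\|y\|\le1$, this proves the second assertion. For (PC) and (TS), it also gives
$$\|w^+\|^2\le\|w\|^2-2\rho\langle d,r\rangle+\rho^2\|d\|^2.$$

For (SE), the inclusion $z\in T$ yields
$$\lambda\langle Ay,z\rangle\ge\lambda\langle Ay,z-y\rangle\ge\langle d,z-y\rangle=\langle d,r\rangle-\langle d,w-z\rangle.$$
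Since $0\in T$, it follows from (2.1) that
$$\|z\|^2\le\|w\|^2-\|w-z\|^2-2\beta\lambda\langle Ay,z\rangle\le\|w\|^2-2\beta\langle d,r\rangle+\beta^2\|d\|^2.$$
In all three cases, the first assertion now follows from (3.1), (C5) and the convexity of $\|\cdot\|^2$. □

Near the solution, a basic step is a pointwise average of $w$ and $y$, up to an error that is small in $L^\infty$.

**Lemma 3.2.** *There are $R_0,B>0$ and $q\in(0,1)$ with the following property. If $w\in L^\infty$ and $\|w\|\le R_0$, then*

$$w^+=(1-\rho)w+\rho y+f,\qquad\rho\in[\rho_0,1],\qquad\|f\|_\infty\le B(1+\|w\|_\infty)\|r\|. \tag{3.2}$$

*If also $\|w\|_\infty\le2$, then for every measurable $F\subset\Omega$,*

$$\|f\|_\infty\le B\|r\|_1,\qquad\|(w^+-y)1_F\|\le q\|r1_F\|+B\|r1_{F^c}\|_1. \tag{3.3}$$

*Proof.* Comparing both $Aw$ and $Ay$ with $A(y+r1_{F^c})$, we get

$$\lambda\|Aw-Ay\|\le\kappa\|r1_F\|+\lambda_+K\|r1_{F^c}\|_1. \tag{3.4}$$

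For (PC) and (TS), we have $f=\rho\lambda(Aw-Ay)$. The claims follow from (C2) and (3.4), with $q=1-\rho_0(1-\kappa)$.

Consider (SE). Since $P_C(-\lambda\sigma)=0$, we have $\|y\|\le2\|w\|$, $\|r\|\le3\|w\|$ and $\|v+\lambda\sigma\|\le4\|w\|$. For small $R_0$ this gives
$$\|v\|\ge\lambda_-\|\sigma\|/2,\qquad|\tau|=O(\|r\|),\qquad|\tau|\le\beta.$$
By (2.3), the identity in (3.2) holds with
$$\rho=\theta\beta,\qquad f=\rho\lambda(Aw-Ay)-\theta\tau v.$$
The bound in (3.2) follows from $\|v\|_\infty=O(1+\|w\|_\infty)$.

Now let $\|w\|_\infty\le2$. Then $|\tau|\le\|r-\beta d\|_1\|v\|_\infty/\|v\|^2=O(\|r\|_1)$, which gives the first bound in (3.3). Next, (2.3) shows that
$$w^+-y=(1-\theta)r+\theta\Pi\big((1-\beta)r+\beta\lambda(Aw-Ay)\big).$$
On $F$, the function $\Pi(r1_{F^c})$ equals $-\langle r1_{F^c},v\rangle v/\|v\|^2$, whose norm is $O(\|r1_{F^c}\|_1)$. Together with (3.4), this gives the second bound with $q=1-\theta+\theta(|1-\beta|+\beta\kappa)<1$. □

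### 3.3. Convergence analysis

Let $0<\varepsilon\le h\le1$. The parameter $h$ will be small and fixed, while $\varepsilon$ will tend to zero. Put
$$a=\frac1{192K^2M},\qquad\varphi_\varepsilon=\Big(2-\frac\sigma\varepsilon\Big)_+,\qquad C_\varepsilon=\{u\in C:u=0\text{ on }\{\sigma>2\varepsilon\}\},$$
and define
$$D_\varepsilon(x)=\|x-P_{C_\varepsilon}x\|_\infty,\qquad E_\varepsilon(x)=\|x1_{\{\sigma>3\varepsilon\}}\|.$$
We call $x$ *$\varepsilon$-confined* if

$$\|x\|^2\le a\varepsilon,\qquad x\le\varphi_\varepsilon+\frac{\lambda_-\varepsilon}4,\qquad E_\varepsilon(x)+\Gamma\varepsilon D_\varepsilon(x)\le\sqrt h\,\varepsilon. \tag{3.5}$$

The constant $\Gamma\ge1$ is fixed in the next proof.

For a confined point, splitting $\Omega$ at $\sigma=3\varepsilon$ gives $\|x\|_1\le(\sqrt h+\sqrt{3Ma})\varepsilon$. Hence, for small $h$,

$$\|Ax-\sigma\|_\infty\le K\|x\|_1\le\varepsilon/4. \tag{3.6}$$

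Also $\|x\|\le R_0$ and $\|x\|_\infty\le2$, so all of Lemma 3.2 applies at $x$.

**Lemma 3.3.** *There are $B_1>0$ and $q_1\in(0,1)$ such that the following holds for all sufficiently small $h$ and all $\varepsilon\in(0,h]$. A basic step maps $\varepsilon$-confined points to $\varepsilon$-confined points. After $i$ basic steps from such a point, one has $D_\varepsilon\le B_1(q_1^i+\varepsilon^2)$.*

*Proof.* Let $w$ be $\varepsilon$-confined. Write $D,E$ for the values of $D_\varepsilon,E_\varepsilon$ at $w$, and $D^+,E^+$ for their values at $w^+$.

On $\{\sigma\ge\varepsilon/2\}$, (3.6) gives $Aw\ge\varepsilon/4$, so $y\le(w-\lambda Aw)_+\le\varphi_\varepsilon$. Elsewhere $y\le1\le\varphi_\varepsilon$. Thus

$$y\le\varphi_\varepsilon,\qquad y\in C_\varepsilon. \tag{3.7}$$

Take $F=\{\sigma>3\varepsilon\}$. On $F$ we have $r=w$. On $F^c$, which has measure at most $3M\varepsilon$, we have
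$$|r|\le|w-P_Cw|+\lambda|Aw|\le D+O(\varepsilon).$$
Lemma 3.2, (3.7) and the convexity of $D_\varepsilon$ now give a constant $B_0$, independent of $\Gamma$, such that

$$\begin{aligned}E^+&\le qE+B_0(\varepsilon D+\varepsilon^2),\\ \|f\|_\infty&\le B_0(E+\varepsilon D+\varepsilon^2),\\ D^+&\le(1-\rho_0)D+\|f\|_\infty.\end{aligned} \tag{3.8}$$

Fix $\Gamma=1+2B_0/\rho_0$, and put $q_0=\max\{q,1-\rho_0/2\}$ and $q_1=(1+q_0)/2$. For $Z=E+\Gamma\varepsilon D$ and small $h$, (3.8) yields

$$Z^+\le(q_0+\Gamma B_0h)Z+O(\varepsilon^2)\le q_1Z+O(\varepsilon^2). \tag{3.9}$$

Since $\varepsilon\le h$, the third inequality in (3.5) is preserved for small $h$. The first is preserved by Lemma 3.1. The second is preserved because (3.2), (3.7) and (3.8) give
$$w^+\le\varphi_\varepsilon+(1-\rho_0)\lambda_-\varepsilon/4+O(\sqrt h\,\varepsilon).$$

Along successive basic steps, (3.9) gives $Z_i=O(q_1^i+\varepsilon^2)$. Hence $D_{i+1}\le(1-\rho_0)D_i+O(q_1^i+\varepsilon^2)$. Since $D_0\le1$ and $1-\rho_0<q_1$, the last assertion follows. □

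We call a point *$\varepsilon$-settled* if it is $\varepsilon$-confined and $D_\varepsilon\le2B_1\varepsilon^2$. At such a point, an extrapolation with a factor of order $h/\varepsilon$ reduces $\varepsilon$ by a fixed ratio. Put
$$c_0=\lambda_-\min\{1/4,\delta a\}.$$

**Lemma 3.4.** *Let $h$ be sufficiently small, $0<\varepsilon\le h$, $\omega=1+c_0h$ and $\varepsilon'=\varepsilon/\omega$. If $x$ is $\varepsilon$-settled and*
$$\frac h{\rho_0\varepsilon}\le t\le\frac{2h}{\rho_0\varepsilon},$$
*then $w=x+t(x^+-x)$ is $\varepsilon'$-confined.*

*Proof.* We may assume $\omega\le3/2$. Let $\lambda,r,\rho,f$ belong to the basic step from $x$, so that $w=x-t\rho r+tf$. Define
$$u=P_{C_\varepsilon}x,\qquad g=u-P_C(u-\lambda Au),\qquad p=u-t\rho g.$$
Since $x$ is settled, $\|x-u\|_\infty$ and $E_\varepsilon(x)$ are $O(\varepsilon^2)$. By (C2) and (3.8), so are $\|r-g\|_\infty$ and $\|f\|_\infty$. Therefore

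$$\|w-p\|_\infty=O(h\varepsilon). \tag{3.10}$$

We have $0\le u\le x_+$. Hence $u$ satisfies (3.6) and the first two inequalities in (3.5). It follows that

$$u=g=p=0\ \text{ on }\{\sigma>2\varepsilon\},\qquad|g|\le\lambda|Au|=O(\varepsilon)\ \text{ on }\{\sigma\le2\varepsilon\}. \tag{3.11}$$

In particular, $\|w-u\|_\infty=O(h)$. Note also that $t\rho\ge h/\varepsilon\ge1$. We now check the three inequalities in (3.5) for $w$ and $\varepsilon'$.

*The first inequality.* Where $u-\lambda Au\ge0$, we have $g\ge\lambda Au$. At the other points $0\le u=g<\lambda Au$, so $(\lambda Au-g)u\le(\lambda Au)^2$. By (3.11), (C3) and (C4),
$$\langle g,u\rangle\ge\lambda\langle Au,u\rangle-O(\varepsilon^3)\ge\delta\lambda_-\|u\|^4-O(\varepsilon^3),\qquad\|g\|^2=O(\varepsilon^3).$$
Expand $\|p\|^2$, and use (3.10), $\|p\|_1=O(\varepsilon)$ and $\varepsilon\le h$. This gives
$$\|w\|^2\le\|u\|^2-\frac{2\delta\lambda_-h}\varepsilon\|u\|^4+O(h^2\varepsilon).$$
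For small $h$, the function $s\mapsto s-2\delta\lambda_-hs^2/\varepsilon$ increases on $[0,a\varepsilon]$. Consequently,
$$\|w\|^2\le a\varepsilon\big(1-2\delta\lambda_-ah+O(h^2)\big)\le a\varepsilon(1-c_0h)\le a\varepsilon'.$$

*The second inequality.* On $\{\sigma<\varepsilon/2\}$ we have $w\le1+O(h)\le5/4\le\varphi_{\varepsilon'}$.

On $\{\sigma\ge\varepsilon/2\}$ we have $Au\ge\sigma/2$ and $g=\min\{u,\lambda Au\}$. Where $g=u$, we get $p=(1-t\rho)u\le0$, and so $w\le O(h\varepsilon)\le\lambda_-\varepsilon'/4$. Where $g=\lambda Au$, we get
$$p\le\varphi_\varepsilon+\frac{\lambda_-\varepsilon}4-\frac{\lambda_-h\sigma}{2\varepsilon}.$$
Now $\varphi_\varepsilon-\varphi_{\varepsilon'}\le(\omega-1)\sigma/\varepsilon\le\lambda_-h\sigma/(4\varepsilon)$, and $\varepsilon-\varepsilon'=O(h\varepsilon)$. At these points, therefore,
$$w\le\varphi_{\varepsilon'}+\frac{\lambda_-\varepsilon'}4-\frac{\lambda_-h}8+O(h\varepsilon)\le\varphi_{\varepsilon'}+\frac{\lambda_-\varepsilon'}4.$$

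*The third inequality.* Since $3\varepsilon'\ge2\varepsilon$, (3.10) and (3.11) give $E_{\varepsilon'}(w)=O(h\varepsilon)$. On $\{\sigma>2\varepsilon'\}$ we have
$$0\le u\le2-2/\omega+\lambda_-\varepsilon/4=O(h).$$
Together with $\|w-u\|_\infty=O(h)$, this gives $D_{\varepsilon'}(w)=O(h)$. Hence, for small $h$,
$$E_{\varepsilon'}(w)+\Gamma\varepsilon'D_{\varepsilon'}(w)=O(h\varepsilon')\le\sqrt h\,\varepsilon'.$$
□

It remains to reach a first settled point.

**Lemma 3.5.** *Fix a sufficiently small $h>0$. If $x_1\in L^\infty$ and $\alpha_n\equiv0$, then $x_n$ is $h$-settled for all large $n$.*

*Proof.* Every $x_n$ lies in $L^\infty$ by (2.2). Lemma 3.1 gives $r_n\to0$ and $y_n\to0$, so $x_n\to0$ in $\mathcal H$. Let $\Delta_n=\|x_n-P_Cx_n\|_\infty$. For large $n$, (3.2) gives
$$\Delta_{n+1}\le(1-\rho_0)\Delta_n+\|f_n\|_\infty,\qquad\|f_n\|_\infty\le B(2+\Delta_n)\|r_n\|.$$
Thus $\Delta_n\to0$ and $\|f_n\|_\infty\to0$.

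On $G=\{\sigma\ge h/2\}$ we eventually have $Ax_n\ge h/4$, and hence $y_n\le(x_n-\lambda_-h/4)_+$. By (3.2), the numbers $s_n=\|(x_n)_+1_G\|_\infty$ satisfy
$$s_{n+1}\le s_n-\rho_0\min\{s_n,\lambda_-h/4\}+\|f_n\|_\infty,$$
which forces $s_n\to0$. So $x_n\to0$ uniformly on $G$. Outside $G$ we have $x_n\le1+\Delta_n$ and $\varphi_h\ge3/2$. Therefore $D_h(x_n)\to0$, and (3.5) holds with $\varepsilon=h$ for large $n$. □

**Theorem 3.1.** *Assume (C1)–(C5), where (C4) is automatic if $A$ is monotone. There is $\omega_0>1$, depending only on the problem and on $\theta,\beta,\gamma,\lambda_\pm$, with the following property. For every $\omega\in(1,\omega_0]$, every $x_1\in L^\infty$ and every sufficiently large $k_0$, there is $c>0$ such that Algorithm 3.1 satisfies*
$$\|x_n-x^*\|\le c\,\omega^{-\sqrt n/4},\qquad\|w_n-x^*\|\le\max\{\|x_1-x^*\|,1\},\qquad\forall n\ge1.$$

*Proof.* Write $\omega=1+c_0h$. Choose $\omega_0$ so close to $1$ that Lemmas 3.3–3.5 apply and $q_1^8\omega_0^2\le1$. Put
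$$n_k=(2k+1)^2,\qquad\varepsilon_k=h\omega^{-(k-k_0)}.$$
No inertia is used before the index $n_{k_0}$. By Lemma 3.5, the point $x_{n_{k_0}-1}$ is $h$-settled for all large $k_0$. We also require $q_1^{8k_0-1}\le h^2$.

Suppose that $k\ge k_0$ and that $x_{n_k-1}$ is $\varepsilon_k$-settled. The index $n_k-1$ is even, and $\alpha_{n_k}=h/(\rho_0\varepsilon_k)\ge1$. By (2.4) and Lemma 3.4, $w_{n_k}$ is $\varepsilon_{k+1}$-confined. The point $x_{n_{k+1}-1}$ is obtained from it by $8k+7$ basic steps, and
$$q_1^{8k+7}=q_1^{8k_0-1}q_1^{8(k+1-k_0)}\le\varepsilon_{k+1}^2.$$
By Lemma 3.3, $x_{n_{k+1}-1}$ is $\varepsilon_{k+1}$-settled. This closes the induction.

For $k\ge k_0$ and $n_k\le n<n_{k+1}$, both $\|x_n\|^2$ and $\|w_n\|^2$ are therefore at most $a\varepsilon_k$. Since $k>(\sqrt n-3)/2$, the first estimate follows. The second follows from Lemma 3.1 for $n<n_{k_0}$. For later $n$ it follows from $\|w_n\|^2\le ah$, after decreasing $\omega_0$ if necessary. □

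**Remark 3.3.** Very large inertia is necessary. Let $\Omega=(0,1)$, $C=\{0\le x\le1\}$, $(Ax)(s)=s$, $x_0=x_1=1$ and $\alpha_n\ge0$. Then $d=r$, so $b\le\theta\max\{1,\beta,\gamma\}$ in (2.2). If $\lambda_+s\le1/2$ and $1/2\le w_n(s)\le1$, then $v_n(s)=0$, and $w_{n+1}(s)=w_n(s)-t_nb_n\lambda_ns$. By induction, $x_n\ge1/2$ on an interval of length $c/(n+\sum_{k\le n}\alpha_k)$, for some $c>0$. Hence
$$\|x_n-x^*\|^2\ge\frac c4\Big(n+\sum_{k\le n}\alpha_k\Big)^{-1}.$$
So bounded inertia cannot improve the order $n^{-1/2}$ known from [14], and polynomially bounded inertia cannot give a superpolynomial rate.

## 4. Optimality of the convergence rate

In this section we show that the exponent $\sqrt n$ cannot be improved. Condition (C5) is not assumed.

**Example 4.1.** Let $\Omega$ consist of three points of mass $1$ and the integers $j\ge1$, where $j$ has mass $2^{-j}$. Write $x=(\hat x;x(1),x(2),\dots)$ with $\hat x\in\mathbb R^3$, and set $x(0)=0$. Let $\mathbf e=(1,1,1)/\sqrt3$, $S\ge6$ and $\ell\in\{0,1\}$. Define $C=[0,\ell]^3\times[0,1]^{\mathbb N}$ and

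$$\widehat{Ax}=S\mathbf e+\mathbf e\times\hat x,\qquad(Ax)(j)=2^{-j}\big(1+x(j)-2x(j-1)\big). \tag{4.1}$$

The initial points are $x_0=x_1=\bar x:=((1,0,0);1,1,\dots)$.

With $u_j=2^{-j}x(j)$, we have $(Ax-A0)(j)=u_j-u_{j-1}$ and
$$\langle Ax-A0,x\rangle=\sum_{j\ge1}(u_j^2-u_ju_{j-1})\ge0.$$
Thus the affine operator $A$ is monotone and satisfies (C2) with $K=1$. Its Lipschitz constant $L$ does not depend on $S$. Since $A0>0$, the point $x^*=0$ is a solution, and (C3) holds with $M=3$. Hence (C1)–(C4) are satisfied.

The second part of (4.1) is a weighted version of the chains used in classical complexity bounds [12]. Progress along this chain requires large coefficients in (2.2) and (2.4). The rotation in the first part limits the product of these coefficients.

**Theorem 4.1.** *Fix $\theta,\beta,\gamma>0$, $0<\lambda_-\le\lambda_+$ and $R\ge4$. There are $S_0,Q>0$ such that the following holds for $S\ge S_0$. Apply any version of Algorithm 1.1 to Example 4.1, with arbitrary $\alpha_n\in\mathbb R$ and $\lambda_n\in[\lambda_-,\lambda_+]$. Then*

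$$\|x_n-x^*\|\ge e^{-Q\sqrt n} \tag{4.2}$$

*holds*

*(i) for every $n\ge1$, if $\ell=1$ and $\|w_k-x^*\|\le R$ for all $k$;*

*(ii) for all large $n$, if $\ell=0$ and $x_n\to x^*$.*

*Proof.* The constants $c_i$ below depend only on $\theta,\beta,\gamma,\lambda_\pm$.

*Step 1: the choice of $S_0$.* Let $\|w\|\le R$. Each coordinate of $\hat w-\lambda\widehat{Aw}$ is at most $(1+\lambda_+)R-\lambda_-S/\sqrt3$. Moreover,
$$\|r\|\le R+2,\qquad\|d\|\le(1+\lambda_+L)(R+2),\qquad\|v\|\ge\lambda_-S-(R+2)-\lambda_+LR.$$
We can thus choose $S_0$ so large that, for $S\ge S_0$, we have $\lambda_-S/\sqrt3\ge(1+\lambda_+)R$ and

$$\|w\|\le R\quad\Longrightarrow\quad\hat y=0\ \text{ and }\ |\tau|\le\beta/2. \tag{4.3}$$

In both cases of the theorem, it follows that $\hat y_n=0$ for every $n$.

*Step 2: the chain.* Put $\pi_j=2^{-j(j+1)/2}$ and
$$|u|_\pi=\sup_{j\ge1}\frac{|u(j)|}{\pi_j},\qquad N(x)=1+|x-\bar x|_\pi.$$
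We have $(A\bar x)(1)=1$ and $(A\bar x)(j)=0$ for $j\ge2$. Since $2^{-j}\pi_{j-1}=\pi_j$, it follows that $|Ax|_\pi\le3N(x)$.

Truncation to $[0,1]$ is nonexpansive and fixes $\bar x(j)$, so $N(y_n)\le(1+3\lambda_+)N(w_n)$. Hence $|v_n|_\pi$ and $|Ay_n|_\pi$ are bounded by constant multiples of $N(w_n)$.

Let $p=w_n+t(x_{n+1}-w_n)$ with $t\in\{1,t_n\}$. By (2.4), $p$ is $x_{n+1}$ or $w_{n+1}$. Formula (2.2) gives

$$N(p)\le c_1(1+|tm_n|+|tb_n|)N(w_n). \tag{4.4}$$

Since $w_1=\bar x$, the function $N$ is finite at all iterates.

*Step 3: the rotation.* Identify the plane $\mathbf e^\perp$ with $\mathbb C$ so that the map $\mathbf e\times\cdot$ is multiplication by $\mathrm i$. Let $\psi(x)$ be the component of $\hat x$ in this plane. Since $\hat y_n=0$, we have $\psi(Ay_n)=0$ and $\psi(v_n)=(1-\mathrm i\lambda_n)\psi(w_n)$. Therefore
$$\psi(p)=\chi\,\psi(w_n),\qquad\chi=1-tm_n+\mathrm i\,tm_n\lambda_n.$$
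The number $tm_n$ is real, so $|\chi|\ge|1-tm_n|$ and $|\chi|\ge\lambda_-|tm_n|$. Consequently,

$$1+|tm_n|\le(1+2/\lambda_-)|\chi|. \tag{4.5}$$

In particular $\chi\ne0$. Since $|\psi(\bar x)|=\sqrt{2/3}$, the function $\psi$ vanishes at no iterate.

*Step 4: comparison.* We claim that

$$|tb_n|\le c_2(1+|tm_n|) \tag{4.6}$$

for every $n$ in case (i), and for all large $n$ in case (ii).

For (PC) and (TS), this is clear because $b_n=m_n$. For (SE), it is clear when $t=1$, because $b_n=\theta\beta$. If $t\ne1$, then $n$ is even and $w_n=x_n$. For the indices in question we therefore have $\|w_n\|\le R$, and (4.3) gives $m_n\ge b_n/2$. This proves (4.6).

By (4.4)–(4.6), there is $c_3\ge1$ such that, for the same indices,
$$\frac{N(p)}{|\psi(p)|}\le c_3\frac{N(w_n)}{|\psi(w_n)|},\qquad p\in\{x_{n+1},w_{n+1}\}.$$
The ratio at $w_1$ is less than $2$, and all the ratios are finite. Hence

$$N(x_n)\le(2c_3)^n|\psi(x_n)|\le(2c_3)^n\|x_n\| \tag{4.7}$$

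for every $n$ in case (i), and for all large $n$ in case (ii).

If $\|x_n\|\ge1$, then (4.2) is trivial. Otherwise, let $j$ be the least positive integer with $2^{-j^2/2}(2c_3)^n\le1/2$. Then $j\le c_4\sqrt n$, and (4.7) gives $|x_n(j)-1|\le1/2$. Thus $\|x_n\|\ge2^{-j/2-1}$, which proves (4.2). □

The parameters in Theorem 4.1 may be chosen with full knowledge of the problem and the iterates. Under (C5), Theorem 3.1 applies to Example 4.1 and keeps $\|w_n\|\le\sqrt2<R$. The two bounds therefore match, up to the constant in the exponent.

The next result shows that the obstruction comes from omitting the second projection.

**Proposition 4.1.** *In the setting of Theorem 4.1, let $\lambda_n\equiv\lambda\le1$ and $\alpha_{2k+1}=2^k/\lambda$. Replace Step 3 by Korpelevich's step $x_{n+1}=P_C(w_n-\lambda Ay_n)$. Then $\|w_n\|\le4$ for all $n$, and*
$$\|x_n-x^*\|^2\le2^{1-\lfloor n/2\rfloor},\qquad\forall n\ge2.$$

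*Proof.* Let $V_k=\{x:\hat x=0,\ x(j)=0\text{ for }j<k\}$. The choice of $S_0$ gives $x_2\in V_1$. If $w_n\in V_k$, then (4.1) shows that $y_n,x_{n+1}\in V_k$ and $(Ay_n)(k)\ge2^{-k}$. Hence

$$0\le x_{n+1}(k)\le\big(w_n(k)-\lambda2^{-k}\big)_+. \tag{4.8}$$

Suppose that $x_{2k}\in V_k$. Then $x_{2k+1},w_{2k+1}\in V_k$. By (4.8), either $x_{2k+1}(k)=0$ or $x_{2k+1}(k)\le x_{2k}(k)-\lambda2^{-k}$. In both cases $w_{2k+1}(k)\le0$, and (4.8) gives $x_{2k+2}\in V_{k+1}$.

Thus $x_{2k},x_{2k+1}\in V_k\cap C$ for all $k\ge1$, which gives the error bound. Finally, $|(Ay_{2k})(j)|\le2^{1-j}$ implies $|w_{2k+1}(j)|\le4$ for $j\ge k$. Hence $\|w_{2k+1}\|\le4$. □

## 5. Applications to optimal control problems

Consider a linear control system on $[0,T]$ with continuous coefficients and box constraints on the control $p(t)\in\mathbb R^m$. Its terminal state has the form
$$X(p)=X_0+\int_0^TG(t)p(t)\,\mathrm dt,$$
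where $G$ is a continuous matrix function. For a monotone Lipschitz continuous map $F$ on the state space, put

$$(Ap)(t)=G(t)^{\mathsf T}F(X(p)). \tag{5.1}$$

If $F=\nabla\Phi$ with $\Phi$ convex, then (VIP) describes the minimization of $\Phi(X(p))$, as in [16, Section 5.2]. If two players control separate systems and $F=(\nabla_1\Phi,-\nabla_2\Phi)$ with $\Phi$ convex-concave, it describes an open-loop saddle point.

**Corollary 5.1.** *Suppose that (VIP) with the operator (5.1) has a solution $p^*$, and that each component of $Ap^*$ is of class $C^1$ on $[0,T]$ and has only simple zeros. Under (C5), the conclusion of Theorem 3.1 holds.*

*Proof.* Take $\Omega=[0,T]\times\{1,\dots,m\}$. Condition (C2) holds because $G$ is bounded and $F$ is Lipschitz continuous. The identity
$$\langle Ap-A\tilde p,p-\tilde p\rangle=\langle F(X(p))-F(X(\tilde p)),X(p)-X(\tilde p)\rangle$$
shows that $A$ is monotone. The zeros of the components of $Ap^*$ are simple and hence finite in number, which gives (C3). □

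The corollary covers both control problems of [16].

**Example 5.1** (Rocket car, [16, Example 5.4]). The cost is $\frac12(X_1^2+X_2^2)$, where $|p|\le1$ and
$$X_1=11+\int_0^5(5-t)p(t)\,\mathrm dt,\qquad X_2=1+\int_0^5p(t)\,\mathrm dt.$$
Among controls with $X_2=0$, the least value of $X_1$ is $5/2$. It is attained by switching from $-1$ to $1$ at $t=3$. Thus the optimal terminal state $(X_1^*,X_2^*)$ is nonzero. The switching function $(5-t)X_1^*+X_2^*$ is therefore a nonzero affine function, and Corollary 5.1 applies.

**Example 5.2** ([16, Example 5.5]). Here $|p|\le1$ on $[0,2]$ and
$$(Ap)(t)=t-2+2\int_0^2p(s)\,\mathrm ds.$$
The solution switches from $1$ to $-1$ at $t=6/5$, and $(Ap^*)(t)=t-6/5$. Corollary 5.1 applies again.

## 6. Conclusions

Under (C1)–(C5), changing only the inertial parameters of the methods in [13, 15, 16] gives the rate $e^{-c\sqrt n}$, whereas bounded inertia cannot improve $n^{-1/2}$ in the worst case. In the sense of Theorem 4.1, no inertial sequence gives a better order. On the example that shows this, restoring the second projection permits linear convergence.

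Three questions remain open.

1. The upper bound excludes over-relaxed parameters, such as $\theta\beta=1.3$ in the control experiments of [16]. The lower bound covers them, but we do not know their optimal rate.
2. The numbers $\omega_0$ and $k_0$ depend on the problem, and we have not given an adaptive rule for choosing them.
3. The lower bound uses a nonsymmetric operator of infinite rank. It does not exclude faster convergence with specially tuned inertia on particular problems, such as Examples 5.1 and 5.2.

## References

[1] J.M. Altschuler, P.A. Parrilo, *Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization*, arXiv:2309.16530.

[2] Y. Censor, A. Gibali, S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318-335.

[3] D. Davis, D. Drusvyatskiy, L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791.

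[4] K. Deckelnick, M. Hinze, *A note on the approximation of elliptic control problems with bang-bang controls*, Comput. Optim. Appl., **51**(2012), 931-939.

[5] J.C. Dunn, *Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals*, SIAM J. Control Optim., **17**(1979), 187-211.

[6] B.S. He, *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim., **35**(1997), 69-76.

[7] M. Hough, *Convergence of the Frank-Wolfe algorithm for monotone variational inequalities*, arXiv:2603.12104.

[8] F. Iutzeler, J.M. Hendrickx, *A generic online acceleration scheme for optimization algorithms via relaxation and inertia*, Optim. Methods Softw., **34**(2019), 383-405.

[9] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Èkonom. i Mat. Metody, **12**(1976), 747-756.

[10] K. Kunisch, D. Walter, *On fast convergence rates for generalized conditional gradient methods with backtracking stepsize*, arXiv:2109.15217.

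[11] Z. Mu, Y. Peng, *A note on the inertial proximal point method*, Stat. Optim. Inf. Comput., **3**(2015), 241-248.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[13] F.U. Ogbuisi, Y. Shehu, J.C. Yao, *An alternated inertial method for pseudomonotone variational inequalities in Hilbert spaces*, Optim. Eng., (2021), DOI: 10.1007/s11081-021-09615-1.

[14] J. Preininger, P.T. Vuong, *On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions*, Comput. Optim. Appl., **70**(2018), 221-238.

[15] Y. Shehu, O.S. Iyiola, *Projection methods with alternating inertial steps for variational inequalities: Weak and linear convergence*, Appl. Numer. Math., **157**(2020), 315-337.

[16] B. Tan, A. Petruşel, X. Qin, J.C. Yao, *Global and linear convergence of alternated inertial single projection algorithms for pseudo-monotone variational inequalities*, Fixed Point Theory, **23**(2022), 391-426.

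[17] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38**(2000), 431-446.

[18] V.M. Veliov, P.T. Vuong, *Gradient methods on strongly convex feasible sets and optimal control of affine systems*, Appl. Math. Optim., **81**(2020), 1021-1054.

[19] P.T. Vuong, Y. Shehu, *Convergence of an extragradient-type method for variational inequality with applications to optimal control problems*, Numer. Algorithms, **81**(2019), 269-291.

[20] Y. Wu, W. Zheng, Y. Cai, H. Luo, *Accelerating min-max optimization via power-law stepsizes*, arXiv:2606.01764.
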